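\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Number of Correlation Steps\\ for Exact Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects several atoms at a time in order to multiply by $\Phi^T$ less often. Yet its guarantees for arbitrary $K$-sparse signals still require $K$ such correlation steps. We determine how many steps the best possible algorithm needs. For an $m\times n$ Gaussian matrix with $\alpha K\ln n\le m\le K^{5/4}$, $\alpha>2$, and $\ln n/\ln K\to\infty$, the answer is
\[
(2+o(1))\sqrt{\frac{K\ln n}{\ln(m/K)}} .
\]
The lower bound holds for all adaptive algorithms, even with noiseless measurements, unlimited exact computation and polynomially many free products with $\Phi$. It is attained by a modification of gOMP that reuses earlier correlations through an exhaustive search.
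\end{abstract}

\section{Introduction}
Compressed sensing seeks a $K$-sparse vector $x\in\mathbb{R}^n$ from $m\ll n$ measurements
\[
y=\Phi x .
\]
In an iterative decoder, multiplying $\Phi$ by a sparse estimate involves only a few columns (atoms). Computing $\Phi^Tv$ involves all $n$ of them. We call the latter operation a \emph{correlation step}. The two main families of decoders make one such step per iteration.

\subsubsection{Convex Relaxation}
Projected gradient methods for $\ell_1$ recovery converge linearly on Gaussian matrices, with rates that are known sharply \cite{ORS}. A linear rate does not bound the time needed to find the support, because the smallest nonzero entry may be arbitrarily small.

\subsubsection{Greedy Pursuits}
Orthogonal matching pursuit (OMP) recovers a fixed $x$ in $K$ steps \cite{TG}, and about $2K\ln n$ Gaussian measurements suffice \cite{FR}. The gOMP algorithm \cite{WKS,LT} selects $N$ atoms per step to finish sooner. Its condition on the restricted isometry constant was relaxed from $\delta_{NK}<\frac{\sqrt N}{\sqrt K+3\sqrt N}$ in \cite{WKS} to $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$ by Satpathi, Das and Chakraborty \cite{SDC}, and then to $\delta_{NK+1}<(K/N+1)^{-1/2}$ in \cite{Wen,CG}. For $N\ge8$ an absolute constant suffices \cite{Xu,WKLS}. In all these results the guaranteed number of steps remains $K$. The signal-independent bounds for CoSaMP and subspace pursuit are also linear in $K$ \cite{NT,DM}. Xu \cite{Xu} asked whether $O(K/N)$ steps suffice, and proved that they do when $N\le\sqrt K$ and the dynamic range of $x$ is bounded.

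Known lower bounds address other questions. Those of \cite{CMW} concern a fixed number of iterations of structured first order methods when $K$ is proportional to $n$. Bounds for arbitrary matrix--vector algorithms are known for eigenvectors \cite{SER} and for linear systems \cite{BHSW,DEM}. They charge every product, so they do not apply to a pursuit that reads its selected atoms and solves least squares exactly.

\subsection{Our contribution in this paper}
We ask how far the $K$ iterations of \cite{SDC} can be reduced by any selection rule, or by any other algorithm. Put
\begin{equation}\label{qstar}
R=\ln\frac mK,\qquad q_*=2\sqrt{\frac{K\ln n}{R}} .
\end{equation}
Theorem 1 shows that no algorithm succeeds with $(1-\varepsilon)q_*$ correlation steps. Theorem 2 shows that $(1+\varepsilon)q_*$ steps suffice for every signal. At the usual size $m\asymp K\ln n$, the optimum is thus $(2+o(1))\sqrt{K\ln n/\ln\ln n}$.

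The formula can be understood as follows. After $j$ steps an algorithm holds $j$ exact linear equations in $x$. However, it knows the amplitudes of the atoms already found only to least squares accuracy. This limits the signal to noise ratio of the equations to about $m/K$, although the measurements are noiseless. The equations therefore carry about $jR/2$ nats, enough to locate $jR/(2\ln n)$ further atoms. Any larger group of equal entries costs a new step. Summing these group sizes over $j\le q$ gives $K=q^2R/(4\ln n)$, which is \eqref{qstar}.

\subsection{Organization of the paper}
Section II fixes the notation and the model. Section III proves the lower bound, and Section IV gives the matching algorithm. Sections V and VI contain a discussion and conclusions. Lemmas 2--4 are proved in the appendices.

\section{Notations and a brief review of \textit{g}OMP}
\subsection{Notations}
The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables. The signal $x$ is independent of $\Phi$ and has support $T$. We write $\Phi_A$ and $x_A$ for restrictions to an index set $A$, padding $x_A$ with zeros when needed. The coordinate vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or operator norm. The projection onto a subspace $U$ is $P_U$, with $P_U^\perp=I-P_U$, and $U+x$ is the span of $U$ and $x$. The density of $\mathcal N(0,\Sigma)$ is $\varphi(\cdot\,;\Sigma)$.

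Fix $\alpha>2$ and $c_0\ge3$, and let $p=K^{c_0}$. Throughout the paper,
\begin{equation}\label{regime}
K\to\infty,\qquad \frac{\ln n}{\ln K}\to\infty,\qquad \alpha K\ln n\le m\le K^{5/4}.
\end{equation}
It follows that
\begin{equation}\label{sizes}
R\to\infty,\qquad R\le\ln K,\qquad \ln n\le K^{1/4},\qquad \sqrt K\le q_*\le K^{5/8}.
\end{equation}
Positive constants $c,C$ depend only on $\alpha,c_0,\varepsilon$ and may change from line to line. ``With high probability'' means with probability $1-o(1)$.

\subsection{A brief review of gOMP and the access model}
The gOMP algorithm keeps a set $\Lambda$, the least squares estimate $\hat x$ supported on $\Lambda$, and the residual $r=y-\Phi\hat x$. In each iteration it computes $\Phi^Tr$, adds the indices of the $N$ largest magnitudes to $\Lambda$, and reads the new atoms. It is a special case of the following model.

\begin{definition}
An \emph{algorithm with $q$ correlation steps} receives $y$ and $K$. It may request at most $q$ products $\Phi^Tv$ and at most $p$ \emph{forward products} $\Phi u$, in any order. Its requests and its output are arbitrary measurable functions of $y$, the earlier answers and a random seed.
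\end{definition}

Reading an atom is the forward product $\Phi e_i$, but $u$ may also be dense. At any moment, $U$ and $V$ denote the spans of the vectors $u$ and $v$ used so far.

\section{Analysis of arbitrary algorithms}
We begin with some standard facts.

\begin{lemma}
a) (Gaussian conditioning, see \cite{BM}.) Condition on $x$ and on everything observed so far. If $x\notin U$ and $v\perp V$ is a unit vector, then
\[
P_U^\perp\Phi^Tv=\lambda P_U^\perp x+P_{U+x}^\perp\zeta,\qquad
\lambda=\frac{\ip{v}{\Phi P_U^\perp x}}{\|P_U^\perp x\|^2},
\]
where $\zeta$ is a standard Gaussian vector independent of the past. Both $\lambda$ and $P_U\Phi^Tv$ are determined by $x$ and the past.

b) With high probability, all singular values of an $m\times K$ standard Gaussian matrix lie within $2\sqrt K$ of $\sqrt m$.

c) A Gaussian vector $g$ with any mean and with covariance $\Sigma\preceq I$ of trace $t>2$ satisfies $\E\|g\|^{-2}\le1/(t-2)$.

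d) If $\Sigma\succeq\sum_iA_iA_i^T$ is nonsingular and $z=\sum_iA_iz_i$, then $z^T\Sigma^{-1}z\le\sum_i\|z_i\|^2$.
\end{lemma}

Part c) follows by integrating $\E e^{-a\|g\|^2}\le(1+2a)^{-t/2}$ over $a>0$. Part d) is the Cauchy--Schwarz inequality.

\begin{theorem}
Assume \eqref{regime} and fix $\varepsilon\in(0,1)$. There is a distribution on $K$-sparse signals under which every algorithm with at most $(1-\varepsilon)q_*$ correlation steps outputs $x$ with probability $o(1)$. The same holds for the probability of outputting a set of at most $p$ indices that contains $T$.
\end{theorem}

\begin{proof}
We may assume that the algorithm is deterministic and that its vectors $v_1,v_2,\dots$ are orthonormal. We let it end with forward products on its output vector, or on the coordinate vectors of its output set. This at most doubles $p$, and we keep the letter $p$ for the new budget. Success now implies $x\in U$ at the end.

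\emph{The signal.} Let $q=\lfloor(1-\varepsilon)q_*\rfloor$ and $\eta=\varepsilon/4$. The signal has layers $j=0,\dots,q$ of sizes
\begin{equation}\label{kj}
k_j=\left\lceil\frac{(j+\eta q)R}{2(1-2\eta)\ln n}\right\rceil .
\end{equation}
Then $k_j\ge k_0\ge cK/q$, and
\[
\sum_{j=0}^qk_j\le\Big((1-\varepsilon)^2\frac{1+2\eta}{1-2\eta}+o(1)\Big)K\le K .
\]
Give each entry its own section of $\lfloor n/K\rfloor$ coordinates, and place it uniformly at random in that section. Let $T_j$ be the positions of layer $j$. Its values are $\mathcal N(a_j,a_{j+1}^2)$, where $a_j=n^{-2j}$. All these choices are independent. Geometrically decaying layers were used for measurement lower bounds in \cite{DIPW}, and the sections are those of sparse superposition codes \cite{JB}.

Put $\Lambda_j=T_0\cup\dots\cup T_{j-1}$, $x^j=x-x_{\Lambda_j}$ and $U^j=U+\operatorname{span}\{e_i:i\in\Lambda_j\}$. Let $E_0$ be the event on which
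\begin{itemize}
\item the values of each layer $j$ lie in $[a_j/2,2a_j]$;
\item $\|\Phi\|\le n$ and $\|\Phi_T\|\le2\sqrt m$;
\item at all times, $\|P_V^\perp\Phi u\|\le4\sqrt{pm}$ for every $j$ and every unit $u\in U^j$.
\end{itemize}
This event has high probability. For the last item, condition on $x$ and $\Phi_T$, so that $\Phi_{T^c}$ is a Gaussian matrix independent of $y$. Orthonormalize the restrictions of the forward requests to $T^c$. This gives at most $p$ vectors. Their images, projected on $V^\perp$ at the time of the request, are conditionally standard Gaussian on $V^\perp$. With high probability they all have norm at most $2\sqrt m$. Then $u_{T^c}$ contributes at most $2\sqrt{pm}$, and $u_T$ contributes at most $2\sqrt m$.

\emph{Measuring progress.} Let $\theta=(pm)^{-3}$. A coordinate $i\notin\Lambda_j$ is \emph{$j$-exposed} if $\|P_{U^j}e_i\|\ge\theta$. Layer $j$ is \emph{intact} while at least $\eta k_j$ elements of $T_j$ are not $j$-exposed. It \emph{falls} if it ceases to be intact at a time when at most $j$ correlation steps have been made.

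On $E_0$, each $i\in T_j$ that is not $j$-exposed has $|(P_{U^j}^\perp x)_i|\ge a_j/2-\theta\|x^j\|\ge a_j/4$. Hence, while layer $j$ is intact,
\begin{equation}\label{energy}
\frac{\eta k_ja_j^2}{16}\le\|P_{U^j}^\perp x\|^2\le\|x^j\|^2\le5k_ja_j^2 .
\end{equation}
In particular, $x\notin U$ unless layer $q$ falls. It suffices to show that with high probability no layer falls.

Fix $j$ and write $\Lambda=\Lambda_j$. At the time of the $t$-th correlation step, define
\[
s_t=\|P_{U^j}^\perp x\|,\qquad b_t=\ip{v_t}{\Phi P_{U^j}^\perp x},\qquad B_t=[v_1\cdots v_t]^T\Phi_\Lambda .
\]
The next lemma says that the first $j$ steps are not aimed at layer $j$, and that their equations depend strongly on the amplitudes of the upper layers. We read $0/0$ as $0$.

\begin{lemma}
Outside an event of probability $2e^{-q}$, if $E_0$ occurs and none of the layers $0,\dots,j-1$ falls, then for all steps $t\le j$,
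\begin{equation}\label{good}
\sum_{l\le t}\frac{b_l^2}{s_l^2}\le18q,\qquad \det(B_tB_t^T)\ge K^te^{-Cq}.
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix A.

\emph{A change of measure.} Condition on $\Phi_\Lambda$ and on all of $x$ except the values $x_\Lambda$ and the positions $T_j$. The algorithm is then querying $\Phi_{\Lambda^c}$ only. Restrict its forward requests to $\Lambda^c$ and orthonormalize them to $u_1,u_2,\dots$, omitting redundant ones. The new part of an answer is
\[
g_i=P_V^\perp\Phi u_i\qquad\text{or}\qquad w_t=P_{U^j}^\perp\Phi^Tv_t ,
\]
with the projections taken at the time of the request. A \emph{transcript} $\omega$ consists of $y$ and an initial sequence of these new parts. It determines the next request. For each length, let $\nu$ be the measure under which $y$ has Lebesgue measure and each new part in turn is standard Gaussian on its subspace. Let $f_{T_j}$ be the density of $\omega$ given $T_j$ with respect to $\nu$. Appendix B shows that it exists on the transcripts we use.

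At most $L=p/\theta^2=K^{O(1)}$ coordinates are ever $j$-exposed. List them in order of exposure, breaking ties by index. A \emph{pattern} $\pi$ assigns a rank in $\{1,\dots,L\}\cup\{\infty\}$ to each entry of layer $j$. It is \emph{correct} for $(\omega,T_j)$ if it gives the ranks of these entries in the list as it stands after the next request, with $\infty$ for unlisted entries.

\begin{lemma}
For each pattern $\pi$ and each length there is a function $\hat f_\pi\ge0$, not depending on $T_j$, with $\int\hat f_\pi\,d\nu\le1$ and the following property. Suppose that $\omega$ contains at most $j$ correlation steps, leaves layer $j$ intact, satisfies \eqref{good} and is compatible with $E_0$. If $\pi$ is correct for $(\omega,T_j)$, then
\[
f_{T_j}(\omega)\le e^{jR/2+Cq}\,\hat f_\pi(\omega).
\]
\end{lemma}
\textit{Proof:} See Appendix B.

If layer $j$ falls, apply Lemma 3 to the transcript just before the forward product that makes it fall. The correct pattern then has more than $(1-\eta)k_j$ finite ranks. Given $\omega$ and such a pattern, the positions of those entries are determined. So the pattern is correct for at most a fraction $\lfloor n/K\rfloor^{-(1-\eta)k_j}$ of the choices of $T_j$. Sum over lengths and patterns. The probability that layer $j$ falls while $E_0$ and \eqref{good} hold is at most
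\begin{align*}
(p+q)(L+1)^{k_j}\lfloor n/K\rfloor^{-(1-\eta)k_j}e^{jR/2+Cq}
&\le\exp\big(jR/2+Cq-(1-2\eta)k_j\ln n\big)\\
&\stackrel{\eqref{kj}}{\le}\exp(Cq-\eta qR/2)\le e^{-q}.
\end{align*}
Here we used $\ln K=o(\ln n)$ and $R\to\infty$. By considering the least $j$ for which layer $j$ falls, we bound the success probability by $\Pr(E_0^c)+3(q+1)e^{-q}=o(1)$.
\end{proof}

\section{Analysis of a modified \textit{g}OMP}
To match Theorem 1, almost every step must both locate the largest missing entries and provide an equation that remains useful later. We achieve this by adding a small multiple of the residual to a request for a fresh row of $\Phi$.

We may assume $\alpha\le3$. Fix $\varepsilon\in(0,1/2)$. In this section,
\[
\eta=\frac\varepsilon3,\quad J=\lceil2q_*\rceil,\quad h=\lceil\log_2m\rceil,\quad
\mu^2=\frac{K}{m\ln K},\quad \tau^2=\Big(1+\frac\alpha2\Big)\ln n,\quad
k_j=\left\lfloor\frac{(1-2\eta)(j-h)R}{2\ln n}\right\rfloor .
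\]
Let $G$ consist of the first $J$ rows $g_1,\dots,g_J$ of $\Phi$. Let $\Psi$, with columns $\psi_i$, consist of the other $(1-o(1))m$ rows, and let $y'=\Psi x$. Least squares is performed with $\Psi$, so $r=y'-\Psi\hat x$.

To \emph{offer} a set of atoms means to read them, add to $\Lambda$ those with $|\ip{\psi_i}{r}|>\tau\|r\|$, and then update $\hat x$ and $r$. This is a threshold test of the kind used in stagewise OMP \cite{StOMP}. Let $\mathcal Z_j(r)$ be the set of $k_j$-sparse vectors whose entries are integer multiples of $\|r\|/m^2$ of magnitude at most $\|r\|$. Table I gives the algorithm.

\begin{table}[ht]
\centering
\caption{gOMP with reused correlations}
\begin{tabular}{p{13cm}}
\hline
\textbf{Input}: $y$, $K$ and access to $\Phi$.\\
\textbf{Initialization}: $\Lambda=\emptyset$, $\hat x=0$, $r=y'$.\\
\hline
\textbf{For} rounds $j=1,\dots,J$:\\
\textit{Search} (if $j>h$): Find $\hat z\in\mathcal Z_j(r)$ minimizing $\sum_{t\le j-h}(\ip{v_t}{y}-\ip{w_t}{\hat x+z})^2$ and offer its support. Repeat until an offer adds no atom.\\
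\textit{Mixed step}: Put $r_j=r$ and $v_j=(e_j,\ \mu r_j/\|r_j\|)\in\mathbb{R}^J\times\mathbb{R}^{m-J}$. Compute $w_j=\Phi^Tv_j$. Offer the $K$ indices outside $\Lambda$ at which $|w_j|$ is largest.\\
\textit{Plain steps}: While $\|r\|>\|r_j\|/2$, compute $\Psi^Tr$ and offer the indices of its $K$ largest magnitudes.\\
\textbf{End For}\\
\textbf{Output}: $\hat x$, as soon as $r=0$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
Assume \eqref{regime}. For every $K$-sparse $x$, with probability $1-o(1)$ uniformly in $x$, the algorithm of Table I outputs $x$ after at most $(1+\varepsilon)q_*$ correlation steps and $3K^2$ forward products.
\end{theorem}

\begin{proof}
Write $s=\|x_{T\setminus\Lambda}\|$ and $\Delta=x-\hat x$. For $\Lambda\subseteq T$ we have $\Delta_\Lambda=-(\Psi_\Lambda^T\Psi_\Lambda)^{-1}\Psi_\Lambda^T\Psi x_{T\setminus\Lambda}$. By Lemma 1b, with high probability all such $\Lambda$ satisfy
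\begin{equation}\label{ls}
\|r\|=(1+o(1))\sqrt m\,s,\qquad \|\Delta_\Lambda\|\le C\sqrt{K/m}\;s .
\end{equation}
We also need control of the correlations. A subscript $j$ on $\Lambda,s,\kappa,\xi$ will denote the value at the start of the mixed step of round $j$, and $\xi(i)$ is the $i$-th coordinate of $\xi$.

\begin{lemma}
With high probability $\Lambda\subseteq T$ throughout, and whenever $r\ne0$,
\begin{equation}\label{corr}
\frac{\ip{\psi_i}{r}}{\|r\|}=\kappa x_i+\xi(i)\quad(i\notin\Lambda),\qquad \kappa=(1+o(1))\frac{\sqrt m}{s}.
\end{equation}
Here $|\xi(i)|<\tau$ for all $i$, and $|\xi(i)|\le4\sqrt{\ln K}$ for $i\in T$. Moreover, for every $S\subseteq T$ with $|S|\le J$,
\begin{equation}\label{cross}
\sum_j\ip{\xi_j}{x_S}^2\le96J\ln K\,\|x_S\|^2 .
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix C.

With high probability, all entries of $G$ are at most $2\sqrt{\ln n}$ in magnitude. Since $\tau^2\le(1-c)m/K$, \eqref{corr} gives the following facts.
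\begin{itemize}
\item[(F1)] Every accepted atom has $x_i^2>s^2/m$. This remains true as $s$ decreases.
\item[(F2)] Every offered atom outside $\Lambda$ with $x_i^2>(1-c)s^2/K$ is accepted. A plain step offers all atoms above the threshold, so it reduces $s^2$ by a factor of at most $1-c$.
\item[(F3)] After mixed step $j$, every missing entry has $x_i^2\le\beta s_j^2$, where $\beta=65\ln n\ln K/K$.
\end{itemize}
For (F3), note that $|w_j(i)-\mu\kappa_jx_i|\le4\sqrt{\ln n}$ outside $\Lambda_j$. An atom with $\mu\kappa_j|x_i|>8\sqrt{\ln n}$ therefore outranks every atom outside $T$, so it is offered and accepted.

\emph{Plain steps are rare.} Before a plain step in round $j$ we have $s^2\ge s_j^2/5$. By (F2) and (F3) the step adds at least $c/\beta$ atoms. The total number of plain steps is thus $O(\beta K)$, which is $o(q_*)$ by \eqref{sizes}.

\emph{Most rounds are regular.} Suppose, for a contradiction, that the algorithm reaches the mixed step of round $\rho=\lfloor(1+2\eta)q_*\rfloor$. Put $N_j=|\Lambda_{j+1}\setminus\Lambda_j|$, so that $\sum_jN_j\le K$. Call round $j$ \emph{fast} if $s_{j+1}^2\le K^{-1/4}s_j^2$. Each round at least halves $\|r\|$. So if round $j\le\rho-2$ is not fast, the entries in $\Lambda_{j+2}\setminus\Lambda_{j+1}$ have energy at least $K^{-1/4}s_j^2/2$. By (F3), $N_{j+1}\ge K^{-1/4}/(2\beta)$. The number of such rounds is at most
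\[
2\beta K^{5/4}\le Cq_*K^{-1/8}(\ln K)^{3/2}=o(q_*).
\]

Order $T$ by decreasing $|x_i|$, and let $D=(K/q_*)\sqrt{\ln n/\ln K}$. Let $\mathcal F$ be the family of sets obtained by deleting at most $D$ elements from an initial segment of $T$. Then
\begin{equation}\label{entropy}
\ln|\mathcal F|\le(D+1)\ln(K+1)=o(q_*R).
\end{equation}
By (F1), $\Lambda_j$ lies in the initial segment $\{i:x_i^2>s_j^2/m\}$. If rounds $j,\dots,j+4$ are fast, then $s_{j+5}^2\le s_j^2/m$, so this segment lies in $\Lambda_{j+5}$. In that case $\Lambda_j\in\mathcal F$ unless $N_j+\dots+N_{j+4}>D$, which happens for at most $5K/D=o(q_*)$ values of $j$. Thus all but $o(q_*)$ rounds $j<\rho$ are \emph{regular}, meaning that round $j$ is fast and $\Lambda_j\in\mathcal F$.

\emph{Two uniform estimates.} Let $W_d$ be the matrix with rows $w_1,\dots,w_d$, setting $w_t=g_t$ for rounds that are not reached. Since $\ip{v_t}{y}=\ip{w_t}{x}$, the search minimizes $\|W_{j-h}(\Delta-z)\|$. Condition on $\Psi$. Each $\Lambda\in\mathcal F$ then determines $\Delta$ and $\mathcal Z_j(r)$. We claim that with high probability, for all $\Lambda\in\mathcal F$, all $j\le J$ with $d=j-h\ge\eta q_*$, and all $z\in\mathcal Z_j(r)$,
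\begin{align}
\|G(\Delta-z)\|&\le C\sqrt{q_*R}\,\|\Delta-z\|,\label{up}\\
\|W_d(\Delta-z)\|&\ge\delta\sqrt d\,\|\Delta-z\|,\qquad\delta=e^{-(1-\eta)R/2}.\label{low}
\end{align}
By \eqref{entropy}, the number of pairs $(\Lambda,z)$ for a given $j$ is at most
\[
|\mathcal F|\,\big(n(2m^2+1)\big)^{k_j}\le\exp\big((1-2\eta+o(1))dR/2\big).
\]
A chi-square tail bound now gives \eqref{up}. For \eqref{low}, note that $w_t-g_t$ is a function of $\Psi$ and $g_1,\dots,g_{t-1}$. For a fixed unit vector $a$, the density of $W_da$ is therefore at most $(2\pi)^{-d/2}$. Multiplying by the volume of a ball gives $\Pr(\|W_da\|<\delta\sqrt d)\le(\sqrt e\,\delta)^d$. The union bound is $\exp(-(\eta-o(1))dR/2)$ for each $j$, which proves the claim.

\emph{Regular rounds add many atoms.} Let $j$ be regular with $d=j-h\ge\eta q_*$. We show that $N_j>k_j$. Otherwise $S=\Lambda_{j+1}\setminus\Lambda_j$ has at most $k_j\le J$ elements. Consider the last search of round $j$. It is made with $\Lambda=\Lambda_j$ and adds no atom. Round $x_S$ to a vector $z^*\in\mathcal Z_j(r_j)$ supported in $S$, with $\|z^*-x_S\|\le s_j/m$. The round is fast and $K^{-1/4}\le K/m$, so \eqref{ls} gives
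\begin{equation}\label{near}
\|\Delta-z^*\|\le\|\Delta_\Lambda\|+s_{j+1}+s_j/m\le C\sqrt{K/m}\;s_j .
\end{equation}
For $t\le d$ we have $\|r_j\|\le\|r_t\|/m$ and $\ip{r_t}{r_j}=\|r_j\|^2$. Using $\Psi\Delta=r_j$ and \eqref{corr},
\[
\frac{|\ip{r_t}{\Psi(\Delta-z^*)}|}{\|r_t\|}
\le\frac{\|r_j\|^2}{\|r_t\|}+\kappa_t\|x_S\|^2+|\ip{\xi_t}{x_S}|+\|\Psi(z^*-x_S)\|
\le s_j+|\ip{\xi_t}{x_S}| .
\]
Combining this with \eqref{cross}, \eqref{up} and \eqref{near},
\[
\|W_d(\Delta-z^*)\|\le C\sqrt{q_*RK/m}\;s_j+C\mu\sqrt{q_*\ln K}\;s_j\le C\sqrt{q_*R}\,e^{-R/2}s_j .
\]
The minimizer $\hat z$ obeys the same bound. By \eqref{low},
\[
\|\Delta-\hat z\|\le C\sqrt R\,e^{-\eta R/2}s_j=o(s_j).
\]
So the support of $\hat z$ contains almost all of the missing energy. In particular it contains a missing entry with $x_i^2\ge s_j^2/(2k_j)>s_j^2/K$. By (F2) that atom is accepted, although the search added no atom. Hence $N_j>k_j$.

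\emph{Counting.} We have $R/(4\ln n)=K/q_*^2$ and $k_j=O(K/q_*)$. Summing over the regular rounds gives
\[
K\ge\sum_jN_j\ge(1-2\eta)\big((1+2\eta)^2-\eta^2\big)K-o(K).
\]
The coefficient of $K$ is $1+2\eta-5\eta^2-6\eta^3>1$, a contradiction. The algorithm therefore reaches $r=0$ before mixed step $\rho$, and then $\hat x=x$ by \eqref{ls}. It has made at most $\rho+o(q_*)\le(1+\varepsilon)q_*$ correlation steps. It has made at most $3K$ offers, each of at most $K$ atoms.
\end{proof}

\section{Discussion}
Theorem 1 covers gOMP for every $N$, with any rule for varying $N$ or discarding atoms. It also covers CoSaMP, subspace pursuit, iterative thresholding and message passing. For $N\gg\sqrt{KR/\ln n}$, the $O(K/N)$ iterations asked for in \cite{Xu} are thus out of reach of every algorithm in our model. The statement about supports remains true under independent measurement noise, since an algorithm could add that noise itself.

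Both theorems hold along every sequence satisfying \eqref{regime}. Hence, for a fixed $\varepsilon$ and a fixed error probability, they hold as soon as $K$ is large and $n$ exceeds a sufficiently large fixed power of $K$.

The results have several limits. The hard signals have dynamic range about $n^{2q}$. A very large range is to be expected, since linear convergence handles range $\gamma$ in $O(\ln(K\gamma))$ steps \cite{NT,DM}. Theorem 2 holds for each fixed signal with high probability, whereas restricted isometry guarantees such as \cite{SDC} hold for all signals at once. Finally, the search in Table I takes exponential time, so its purpose is to show that Theorem 1 cannot be improved. That search works at the information-theoretic threshold of sparse regression, about $2k\ln n/\ln(1+\mathrm{SNR})$ equations for $k$ entries \cite{RXZ}. We do not know whether $q_*$ can be attained in polynomial time.

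\section{Conclusions}
In the regime \eqref{regime}, exact recovery of an arbitrary $K$-sparse signal from Gaussian measurements takes $(2+o(1))\sqrt{K\ln n/\ln(m/K)}$ correlation steps. The $K$ iterations in the guarantees for gOMP can be reduced to this number, and no algorithm that accesses the matrix through products can reduce them further.

\appendices
\section{Proof of Lemma 2}
There is nothing to prove for $j=0$. Let $j\ge1$, and condition on $x$, with values as in $E_0$. If none of the layers $0,\dots,j-1$ falls, then layers $t-1,\dots,j-1$ are intact when step $t\le j$ is requested. This property is determined by $x$ and the past. We stop the processes below just before the first step at which it fails.

\emph{The first bound.} By Lemma 1a, $b_t/s_t=\lambda s_t+X_t$, where $X_t$ is conditionally centered Gaussian with variance at most $1$. Layer $j-1$ is intact, so $\|P_U^\perp x\|\ge a_{j-1}/4$. Also $s_t\le2\sqrt K a_j$. On $E_0$, therefore,
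\[
|\lambda|s_t\le\frac{\|\Phi\|\,s_t}{\|P_U^\perp x\|}\le\frac{8\sqrt K}{n}\le1 .
\]
Since $\E\exp(\sum_tX_t^2/4)\le2^{q/2}$, we have $\sum_tX_t^2\le8q$ except with probability $e^{-q}$. This gives $\sum_tb_t^2/s_t^2\le18q$.

\emph{The second bound.} Let $h=\lceil4q/(\eta k_0)\rceil$. By \eqref{sizes}, $h=O(K^{1/4})$, so $h=o(k_0)$ and $h\ln K\le q$. We choose sets $\Lambda_{j-1}=I_0\subseteq I_1\subseteq\dots\subseteq\Lambda_j$. Let $D_t$ be the Gram determinant of $\Phi^Tv_1,\dots,\Phi^Tv_t$ restricted to $I_t$, with $D_0=1$. By the Cauchy--Binet formula, $\det(B_tB_t^T)\ge D_t$.

For $t\le j-h$ take $I_t=I_0$. Then $D_t/D_{t-1}$ is the squared norm of the new row after projecting out the earlier rows. By Lemma 1a this projected row is conditionally Gaussian with covariance at most $I$. The $j-t$ layers $t-1,\dots,j-2$ are intact, so the trace of the covariance is at least
\[
(1-\theta^2)\eta(j-t)k_0-1-(t-1)\ge\eta(j-t)k_0/2 .
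\]
The two subtracted terms account for the direction $x$ and for the earlier rows. Lemma 1c gives $\E[D_{t-1}/D_t\mid\text{past}]\le C/d_t$, where $d_t=(j-t)K/q$.

For $t>j-h$ we add one coordinate of $T_{j-1}$. Let $Y$ be the span of $U$, $x$ and $\{e_l:l\in I_{t-1}\}$. It contains $U^{j-1}$ and has at most $h+1$ further dimensions. Since layer $j-1$ is intact,
\[
\sum_{i\in T_{j-1}}\|P_Y^\perp e_i\|^2\ge(1-\theta^2)\eta k_{j-1}-h-1\ge\eta k_{j-1}/2 .
\]
Choose $i\in T_{j-1}$ with $\|P_Y^\perp e_i\|^2\ge\eta/2$, and put $I_t=I_{t-1}\cup\{i\}$. Condition on the past and on the entries of the new row in $I_{t-1}$. Its entry $X$ at $i$ is then Gaussian with variance at least $\eta/2$. The vector of $t\times t$ minors is affine in $X$, and its slope has squared norm $D_{t-1}$. Thus $D_t\ge D_{t-1}(X-X_0)^2$, where $X_0$ is determined by the conditioning. It follows that $\E[(D_{t-1}/D_t)^{1/4}\mid\text{past}]\le C$. Put $d_t=1$ in this case.

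In both cases $\E[(d_tD_{t-1}/D_t)^{1/4}\mid\text{past}]\le C$. Hence $C^{-t}(d_1\cdots d_t/D_t)^{1/4}$ is a nonnegative supermartingale, and it stays below $e^q$ except with probability $e^{-q}$. Finally,
\[
d_1\cdots d_t\ge K^{t-h}\,\frac{q!}{q^q}\ge K^te^{-2q},
\]
which gives the second bound. \hfill$\square$

\section{Proof of Lemma 3}
Rescale so that $a_j=1$, and write $x'=x^j$ and $s=\|P_{U^j}^\perp x'\|$. Suppose that $\omega$ contains $t\le j$ correlation steps, and put $B=B_t$. Let $c_i=\ip{u_i}{x'}$, and let $\Pi_i$ be the value of $P_V^\perp$ when $u_i$ was requested. Note that $b_l=\ip{w_l}{x'}$. The vector $\Phi_\Lambda x_\Lambda$ is Gaussian, with some mean $y_0$ and with covariance $\Gamma\succeq\Phi_\Lambda\Phi_\Lambda^T$, because the values on $\Lambda$ have variance at least $1$. By \eqref{energy},
\begin{equation}\label{ratio}
1\le s^2\le m,\qquad \|x'\|^2\le Cs^2 .
\end{equation}

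\emph{The true density.} The unexplored block $M=P_V^\perp\Phi P_{U^j}^\perp$ loses $g_iu_i^T$ at a forward product and $v_lw_l^T$ at a correlation step. Therefore
\[
z:=y-y_0-\sum_ic_ig_i-\sum_lb_lv_l=(\Phi_\Lambda x_\Lambda-y_0)+Mx' .
\]
If the requests were fixed in advance, the $g_i$ and $w_l$ would be independent standard Gaussians, and $z$ would be independent of them with covariance $\Sigma=\Gamma+s^2P_V^\perp$. This matrix is nonsingular because $s>0$ and $B$ has full row rank. The density would thus be
\begin{equation}\label{true}
f_{T_j}(\omega)=\varphi(z;\Sigma).
\end{equation}
The same formula holds for adaptive requests. Indeed, every observation is a linear function of the Gaussian vector $(x_\Lambda,\Phi_{\Lambda^c})$, chosen on the basis of earlier observations. Its conditional law is the same as if the realized requests had been fixed in advance, so the product of the conditional densities is again \eqref{true}.

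\emph{The reference density.} Given $\pi$, form a vector $x^{(i)}$ from $x'$ as follows. Keep the layers below $j$, which are fixed by the conditioning. Place each entry of layer $j$ at the listed coordinate with its assigned rank, provided that the list is long enough once $u_i$ has been requested. Otherwise delete the entry. Put $\hat c_i=\ip{u_i}{x^{(i)}}$, replacing it by $0$ if it would make $\sum_{l\le i}\hat c_l^2$ exceed $\|x'\|^2+1/m$. Define
\[
\hat z=y-y_0-\sum_i\hat c_ig_i,\qquad
\hat\Sigma=\Gamma+\Big(\|x'\|^2+\frac2m\Big)I-\sum_i\hat c_i^2\Pi_i,\qquad
\hat f_\pi=\varphi(\hat z;\hat\Sigma).
\]
These do not depend on $T_j$. Both $\hat c_i$ and $\Pi_i$ are known before $g_i$, so integrating out a final $g_i$ removes its term from $\hat z$ and from $\hat\Sigma$. Integrating out a final $w_l$ changes nothing. Hence $\int\hat f_\pi\,d\nu\le1$.

\emph{Comparison.} Let $\pi$ be correct. Then $x^{(i)}$ is $x'$ with the unexposed entries of layer $j$ deleted, so $|c_i-\ip{u_i}{x^{(i)}}|\le2K\theta$. By the choice of $\theta$, no replacement by $0$ occurs and $\sum_i|c_i^2-\hat c_i^2|\le1/m$. Also $\|g_i\|\le4\sqrt{pm}$, so $z_1=\sum_i(c_i-\hat c_i)g_i$ satisfies $m\|z_1\|^2\le1$. The identity
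\[
\|x'\|^2I-\sum_ic_i^2\Pi_i=s^2P_V^\perp+\sum_ls_l^2v_lv_l^T
\]
and \eqref{ratio} give
\begin{equation}\label{sandwich}
\Sigma+\sum_ls_l^2v_lv_l^T+\frac1mI\ \preceq\ \hat\Sigma\ \preceq\ \Big(1+\frac3m\Big)\big(\Sigma+2\|x'\|^2P_V\big).
\end{equation}
Since $\hat z=z+\sum_lb_lv_l+z_1$, Lemma 1d and \eqref{good} yield
\begin{equation}\label{quad}
\hat z^T\hat\Sigma^{-1}\hat z\le z^T\Sigma^{-1}z+18q+1 .
\end{equation}

It remains to compare determinants. Let $A=[v_1\cdots v_t]$. For $a\in\mathbb{R}^t$ put $a'=B^T(BB^T)^{-1}a$. Then $Aa=\Phi_\Lambda a'-P_V^\perp\Phi_\Lambda a'$, so Lemma 1d gives
\[
a^TA^T\Sigma^{-1}Aa\le\|a'\|^2+\frac{\|\Phi_\Lambda a'\|^2}{s^2}\le\frac{5m}{s^2}\,a^T(BB^T)^{-1}a .
\]
Also $I\preceq4m(BB^T)^{-1}$, because $\|\Phi_\Lambda\|^2\le4m$. By \eqref{sandwich}, \eqref{ratio} and \eqref{good},
\[
\frac{\det\hat\Sigma}{\det\Sigma}\le e^3\det\big(I+2\|x'\|^2A^T\Sigma^{-1}A\big)\le\frac{e^3(Cm)^t}{\det(BB^T)}\le e^{jR+Cq}.
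\]
Together with \eqref{true} and \eqref{quad}, this proves the lemma. \hfill$\square$

\section{Proof of Lemma 4}
\emph{A tail bound.} Consider at most $K$ variables $X_l$, each standard Gaussian given the past, and weights $\sigma_l>0$, each known before $X_l$. For large $K$ and every $t>0$,
\begin{equation}\label{self}
\Pr\left(\max_d\frac{|\sum_{l\le d}\sigma_lX_l|}{(\sum_{l\le d}\sigma_l^2)^{1/2}}>\Big(1+\frac2K\Big)t\right)\le K^3e^{-t^2/2}.
\end{equation}
To prove this, exclude the event $\max_l|X_l|>t$. For each starting index $l_0$ and each level $A=\sigma_{l_0}^2(1+1/K)^i$ with $0\le i\le5K\ln K$, also exclude the event that the sum starting at $l_0$ exceeds $t\sqrt A$ in magnitude while its accumulated variance is at most $A$. The exponential martingale inequality bounds the probability of each such event by $2e^{-t^2/2}$. The excluded events have total probability at most $K^3e^{-t^2/2}$.

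Now fix $d$, put $Q=\sum_{l\le d}\sigma_l^2$, and let $l_0$ be the first index with $\sigma_{l_0}^2\ge Q/K^4$. The terms before $l_0$ contribute at most $t\sqrt Q/K$. One of the levels lies in $[Q,(1+1/K)Q]$, so the other terms contribute at most $(1+1/K)t\sqrt Q$. This proves \eqref{self}.

\emph{The decomposition.} Condition on $G$. Let $r^0,r^1,\dots$ be the successive distinct residuals, for as long as $\Lambda$ is a proper subset of $T$. There are at most $K$ of them, and their norms strictly decrease. The algorithm uses an atom outside $\Lambda$ only through its correlations with these residuals. We may therefore regard it as a process that reads only the atoms in $\Lambda$ and learns $\Psi^Tr^d$ for every $d$.

For $l\le d$ we have $\ip{r^l}{r^d}=\|r^d\|^2$. So the vectors $r^d/\|r^d\|^2$ have orthogonal increments, as in the analysis of OMP by Fletcher and Rangan \cite{FR}. Thus
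\[
\frac{r^d}{\|r^d\|^2}=\sum_{l\le d}\sigma_lv^l,\qquad \sum_{l\le d}\sigma_l^2=\|r^d\|^{-2},
\]
where the $v^l$ are orthonormal, and $\sigma_l$ and $v^l$ are known before $\Psi^Tv^l$. By Lemma 1a, outside the current $\Lambda$ the vector $\Psi^Tv^l$ equals a multiple of $x$ plus a fresh standard Gaussian vector $\zeta^l$. This gives \eqref{corr}, for some scalar $\kappa$, with
\[
\xi=\|r^d\|\sum_{l\le d}\sigma_l\zeta^l .
\]
Apply \eqref{self} to each coordinate, with $t^2=2\ln(nK^4)$ in general and $t^2=10\ln K$ on $T$. Since $\ln K=o(\ln n)$, this gives both bounds on $\xi(i)$. In particular no atom outside $T$ is ever accepted. Multiplying the first equation of \eqref{corr} by $x_i$ and summing gives
\[
\|r\|=\kappa s^2+\ip{\xi}{x_{T\setminus\Lambda}} .
\]
The last term is at most $4\sqrt{K\ln K}\,s=o(\sqrt m\,s)$ in magnitude. The estimate for $\kappa$ now follows from \eqref{ls}.

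\emph{Proof of \eqref{cross}.} Fix a unit vector $a$. Let $d_j$ be the index with $r^{d_j}=r_j$, and put $d_0=-1$. These indices are stopping times. Let $Y_j$ be the sum of $\sigma_l\ip{\zeta^l}{a}$ over $d_{j-1}<l\le d_j$, divided by the square root of the corresponding sum of $\sigma_l^2$. Put $Y_j=0$ if the mixed step of round $j$ is not reached. By \eqref{self}, the conditional expectation of $e^{Y_j^2/4}$ at time $d_{j-1}$ is at most $K^4$. Therefore
\[
\Pr\Big(\sum_{j\le J}Y_j^2>24J\ln K\Big)\le K^{-2J}.
\]
Each round at least halves $\|r\|$, so $|\ip{\xi_j}{a}|\le\sum_{l\le j}2^{l-j}|Y_l|$. Hence $\sum_j\ip{\xi_j}{a}^2\le4\sum_jY_j^2$. A union bound over the at most $K^J$ vectors $a=x_S/\|x_S\|$ completes the proof. \hfill$\square$

\end{document}
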